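\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{\bf C-MinHash on All Pairs at Once: A Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Circulant MinHash (C-MinHash) replaces the $K$ independent permutations of MinHash by $K$ cyclic shifts of one permutation, and its Jaccard estimator has smaller variance on each fixed pair of binary vectors. We ask how accurate a single draw of the permutations is on \textbf{all pairs at once}, including pairs chosen after the draw. Over pairs with at most $f$ non-zero locations in dimension $D$, the largest error of MinHash is $\sqrt{f/K}$, up to logarithmic factors. We prove that for C-MinHash it is $\min\{1,\sqrt{f/K}+f^2/K\}$, again up to logarithmic factors. The two methods therefore separate at $f\approx K^{1/3}$. The point of breakdown is determined without logarithmic loss: once $K$ exceeds a fixed power of $\log D$, the error vanishes if and only if $f=o(\sqrt K)$. No permutation, however it is designed, passes this barrier. Choosing the shifts at random replaces $f^2/K$ by $f^2/D$, which no other set of shifts improves. We also show that the shifts of one permutation form an approximately min-wise independent family at the same order of size known for independent permutations. The main tool is an exact decoupling of the minimum, which lets us apply chaining arguments from compressed sensing.
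\end{abstract}

\section{Introduction}

For binary vectors $\bm v,\bm w\in\{0,1\}^D$, identified with their sets of non-zero locations, the Jaccard similarity is
\[
J(\bm v,\bm w)=\frac{|\bm v\cap\bm w|}{|\bm v\cup\bm w|}.
\]
Minwise hashing (MinHash) \citep{broder97,bcfm} draws $K$ independent permutations, records the smallest permuted non-zero location under each of them, and estimates $J$ by the fraction of hashes that collide. This estimator is unbiased and has variance $J(1-J)/K$.

\subsection{A Review of Circulant MinHash (C-MinHash)}

We index the coordinates by $\Z_D$. Algorithm~\ref{alg} states C-MinHash for a general set $S$ of $K\le D$ shifts. The method of \citet{lili}, called C-MinHash-$(\sigma,\pi)$, uses the consecutive shifts $S=[K]=\{1,\dots,K\}$ and independent uniform permutations $\sigma$ and $\pi$.

\begin{algorithm}[h]
\textbf{Input:} Non-zero $\bm v\in\{0,1\}^D$; bijections $\sigma:\Z_D\to\Z_D$ and $\pi:\Z_D\to[D]$; shifts $S\subseteq\Z_D$, $|S|=K$.

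\textbf{Output:} Hash values $h_k(\bm v)$, $k\in S$.

\smallskip
For each $k\in S$: \quad $h_k(\bm v)\leftarrow\min_{i:v_i\ne0}\pi(\sigma(i)-k)$.
\caption{C-MinHash with shift set $S$}\label{alg}
\end{algorithm}

The estimator is $\hat J=\frac1K\sum_{k\in S}\one\{h_k(\bm v)=h_k(\bm w)\}$. \citet{lili} found that its variance is smaller than that of MinHash for every pair with $0<J<1$. They also studied C-MinHash-$(0,\pi)$, which omits $\sigma$, and later C-MinHash-$(\pi,\pi)$, which uses one permutation in both roles \citep{lili2}. \citet{kang} corrected a step of the variance analysis, simplified it, and extended it to other estimators.

\subsection{From One Pair to All Pairs}

These results concern a pair that is fixed before the permutations are drawn. However, the purpose of C-MinHash is that its permutations can be drawn once, stored, and used on all later data, and such data may depend on earlier outputs. This leads us to the \emph{simultaneous error}
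\begin{equation}\label{eq:err}
\Err_f(\pi,S)=\max_{\bm v,\bm w\neq\bm 0:\ |\bm v\cup\bm w|\le f}\big|\hat J(\bm v,\bm w)-J(\bm v,\bm w)\big|.
\end{equation}
The initial permutation only relabels the pairs in this maximum. Hence \eqref{eq:err} does not depend on $\sigma$, and our results hold for all three variants of C-MinHash.

The benchmark is the same maximum for classical MinHash. There are at most $(2eD/f)^f$ choices of an intersection and a union, so Hoeffding's inequality bounds its expectation by
\begin{equation}\label{eq:mh}
\mathcal E_{MH}=\sqrt{\frac{f\log(2eD/f)+\log 2}{2K}}.
\end{equation}
Binomial fluctuations within one union give a lower bound of order $\sqrt{f/K}$ for $2\le f\le K$. Table~\ref{tab} compares this benchmark with what we prove.

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Method & Simultaneous error & Largest usable $f$ & \\
\midrule
MinHash & $\sqrt{f/K}$ & $K$ & Eq.~\eqref{eq:mh}\\
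C-MinHash & $\sqrt{f/K}+f^2/K$ & $\sqrt K$ & Theorems~\ref{thm:main}, \ref{thm:every}\\
C-MinHash, random or optimal shifts & $\sqrt{f/K}+f^2/D$ & $\min\{K,\sqrt D\}$ & Theorem~\ref{thm:shifts}\\
\bottomrule
\end{tabular}
\caption{Matching upper and lower bounds, up to powers of $\log D$. Errors are capped at 1.}\label{tab}
\end{table}

To our knowledge, \eqref{eq:err} has not been studied for C-MinHash. The best estimate we can extract from existing tools comes from the tail bound for read-$k$ families \citep{gavinsky} and a union bound. It is $O(f\sqrt{\log(eD/f)/K})$, and it captures neither of the two true terms.

The closest earlier result is about random projections. \citet{kmr} proved that $K$ rows of a random circulant matrix nearly preserve the norms of all $f$-sparse vectors once $K$ exceeds $f$ by logarithmic factors, just as independent rows do. For a fixed pair, \citet{lili} point out that circulant reuse harms projections \citep{yu} and helps MinHash. For all pairs at once the comparison is reversed: circulant reuse is almost free for projections, and it squares the number of hashes that MinHash needs.

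Our upper bound borrows Maurey's empirical method and chaining in the Fourier sup-norm from \citet{rv} and \citet{kmr}. Decoupling by random selectors is also classical \citep{bt}. The new step is to decouple the minimum, a polynomial of high degree, exactly and with bounded coefficients.

\medskip
\noindent\textbf{Roadmap:} Section~\ref{sec:minwise} studies how often a single location attains the minimum, which prepares the later analysis. Section~\ref{sec:main} determines the simultaneous error of C-MinHash, and Section~\ref{sec:shifts} treats other shift sets. Section~\ref{sec:example} works through a small example. All proofs are in the Appendix. We write $L=\log(5D)$, with natural logarithms, and $c,C$ denote positive absolute constants that may change from line to line.

\section{Min-wise Independence from One Permutation}\label{sec:minwise}

Let $A=\sigma(\bm v\cap\bm w)$ and $U=\sigma(\bm v\cup\bm w)$. We call $p=(A,U)$ a \emph{pair}. Every $\emptyset\ne A\subseteq U$ arises in this way, and $J(p)=|A|/|U|$. We also allow $A=\emptyset$, for which the error is zero.

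\begin{definition}
At shift $k$, the location $u\in U$ \textbf{reads} the position $u-k$. The \textbf{winner} of shift $k$ is the $u\in U$ that minimizes $\pi(u-k)$. We write $N_u$ for the number of shifts in $S$ won by $u$.
\end{definition}

The $k$-th hashes collide exactly when the winner lies in $A$. Thus $\hat J(p)=\frac1K\sum_{u\in A}N_u$, and
\begin{equation}\label{eq:tv}
\Err_f(\pi,S)=\max_{1\le|U|\le f}\ \frac1{2K}\sum_{u\in U}\Big|N_u-\frac K{|U|}\Big|.
\end{equation}
One small value of $\pi$ can decide up to $|U|$ shifts. Those shifts have different winners, however, and as a result each $N_u$ has tails of binomial type.

\begin{lemma}\label{lem:wins}
Fix any $S$, $U$ and $u\in U$, and let $\mu=K/|U|$. For uniform $\pi$ and every $\varepsilon>0$,
\[
P\big[|N_u-\mu|\ge\varepsilon\mu\big]\le2\exp\big(-\min\{\varepsilon,\varepsilon^2\}\,\mu/14\big).
\]
\end{lemma}

A family of $K$ permutations is \emph{$(\varepsilon,f)$-min-wise independent} \citep{bcfm} if, whenever $|U|\le f$, each $u\in U$ is the minimizer for a fraction $(1\pm\varepsilon)/|U|$ of the family.

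\begin{theorem}\label{thm:minwise}
Let $0<\varepsilon,\delta<1$ and $1\le f\le D$, and let $S\subseteq\Z_D$ be any set of
\[
K\ge14\,\varepsilon^{-2}f\,\big(f\log(eD/f)+\log(2f/\delta)\big)
\]
shifts. With probability at least $1-\delta$ over uniform $\pi$, the family $\{\pi(\cdot-k):k\in S\}$ is $(\varepsilon,f)$-min-wise independent.
\end{theorem}

This is the size $O(\varepsilon^{-2}f^2\log(eD/f))$ that \citet{bcfm} obtain from independent permutations, whereas the read-$k$ bound would lose a further factor of $f$. For small fixed $\varepsilon$ and $D$ large in terms of $f$, every such family has size $\Omega(f^2\log D)$ \citep{ain}.

By this classical measure, circulant reuse costs nothing. But \eqref{eq:tv} only asks that the counts $N_u$ be accurate on average over $u$, and independent permutations achieve that with $K$ nearly linear in $f$. We show next that consecutive shifts cannot.

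\section{C-MinHash with Consecutive Shifts: The Simultaneous Error}\label{sec:main}

In this section $S=[K]$. The obstruction is the identity $z+z'=z'+z$, which is also the familiar source of 4-cycles in abelian Cayley graphs. Let $Z$ be a set of positions with small $\pi$-values, and let $U=y-Z$ be a mirror image of it. At the shift $k=y-z-z'$, the location $y-z$ reads $z'$ while $y-z'$ reads $z$. The winner among these two is the image of the position with the \emph{larger} value. In this way about $|U|^2/2$ shifts favor one half of $U$.

\begin{proposition}[Reflection Bias]\label{prop:reflect}
Let $m$ be even with $16\le m\le\sqrt{K/40}$. Let $Z$ be the $m$ positions of $\{0,\dots,\lceil K/2\rceil-1\}$ with the smallest $\pi$-values, and let $Z^+$ be the half of $Z$ with the larger values. The pair $(A,U)=(K-Z^+,K-Z)$ has $J=1/2$, and for uniform $\pi$,
\[
\E[\hat J]\ge\frac12+\frac{m^2}{20K}.
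\]
\end{proposition}

The harder task is to show that no pair does much worse. We generate $\pi$ from independent uniform points $z_1,z_2,\dots\in\Z_D$, by ranking positions in order of first appearance. The winner of shift $k$ is then $k+z_j$, for the first $j$ with $k+z_j\in U$. The collisions decided by the first $n$ points contribute
\begin{equation}\label{eq:X}
X_n(p)=\frac1K\sum_{k\in S}\sum_{j=1}^n\one_A(k+z_j)\prod_{l<j}\big(1-\one_U(k+z_l)\big)\ \le\ \hat J(p).
\end{equation}
For a function $h$ on $\Z_D$, let $\|h\|_*=\max_{\xi\in\Z_D}|\hat h(\xi)|$, where $\hat h$ is the unnormalized discrete Fourier transform. For $p=(A,U)$ and $p'=(A',U')$, put
\[
d(p,p')=\max\big\{\|\one_A-\one_{A'}\|_*,\ \|\one_U-\one_{U'}\|_*\big\}.
\]
The next lemma says that the increments of $X_n$ obey the same maximal inequality as sums of independent variables.

\begin{lemma}[Decoupled Increments]\label{lem:inc}
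Let $S$ be any set of $K$ shifts. Fix $N$ couples $(p,p')$, each satisfying $|A|=|A'|$, $|U|=|U'|$ and $d(p,p')\le\rho$. Suppose that, for each couple, every translate of $S$ contains at most $b$ points of $A\triangle A'$ and at most $b$ points of $U\triangle U'$. Then, with $H=\log(2N)$ and any $\lambda>0$,
\[
\E\max_{(p,p')}|X_n(p)-X_n(p')|\le17\,e^{\lambda/2}\rho\sqrt{\frac{nH}{KD}}+\frac{12\,bH}{\lambda K}.
\]
\end{lemma}

Chaining these increments gives our main result.

\begin{theorem}[Simultaneous Error]\label{thm:main}
Let $2\le f\le K/2$ and $K\le D$. For uniform $\pi$ and every $\lambda\ge1$,
\[
c\,\min\Big\{1,\sqrt{\frac fK}+\frac{f^2}K\Big\}\ \le\ \E\,\Err_f(\pi,[K])\ \le\ C\Big(e^{\lambda/2}L^{5/2}\sqrt{\frac fK}+\frac{\log K}{\lambda}\cdot\frac{f^2}K\Big).
\]
\end{theorem}

With $\lambda=1$ the two sides agree up to logarithmic factors. In that sense C-MinHash is as accurate as MinHash for $f\le K^{1/3}$, and beyond this point the reflected pair is a worst case. Taking $\lambda$ proportional to $\log K$ removes the logarithm from the second term.

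\begin{corollary}[Exact Threshold]\label{cor}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item If $\gamma>0$ is fixed, $f^3\ge K^{1+\gamma}L^5$ and $f\le\sqrt K$, then $\E\,\Err_f(\pi,[K])=\Theta_\gamma(f^2/K)$.
\item If $K\to\infty$ with $K\ge L^{11}$, then $\E\,\Err_f(\pi,[K])\to0$ if and only if $f/\sqrt K\to0$.
\end{enumerate}
\end{corollary}

Since only one permutation is stored, one could hope to avoid the barrier by choosing it carefully. This is not possible.

\begin{theorem}[Universal Barrier]\label{thm:every}
Let $1\le s\le t\le K\le D$ be integers. For \textbf{every} permutation $\pi$ there is a pair with
\[
|U|\le2t,\qquad J\ge\frac s{4t},\qquad \hat J\le\frac{2st}K\,J+e^{-t^2/(3K)}.
\]
In particular, if $K$ exceeds an absolute constant and $f\ge12\sqrt K$, then $\Err_f(\pi,[K])\ge1/1200$ for every $\pi$.
\end{theorem}

We have not optimized the additive constant. In relative terms the failure is as large as we wish. For a large constant $M$, the choice $t\approx M\sqrt K$, $s\approx\sqrt K/M^2$ gives a pair with $J=\Omega(M^{-3})$ and $\hat J=O(J/M)$.

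\section{C-MinHash with Random Shifts}\label{sec:shifts}

The reflected pair uses the fact that an interval of shifts contains nearly all pairwise sums from an interval of half its length. This suggests running Algorithm~\ref{alg} with a uniformly random $K$-subset $S\subseteq\Z_D$, at the price of storing $K$ more integers. The variance advantage on a fixed pair is kept, because under uniform $\sigma$ the collisions at any two distinct shifts are negatively correlated \citep{lili,kang}.

\begin{theorem}[Optimal Shifts]\label{thm:shifts}
For every $\pi$, $S$ and $f$, we have $\Err_f(\pi,S)\ge\Err_f(\pi,\Z_D)$. In particular, $\Err_f(\pi,S)\ge1/1200$ when $D$ is large and $f\ge12\sqrt D$. Moreover, for uniform $\pi$ and $2\le f\le K/2$:
\begin{enumerate}
\item Every fixed set $S$ of $K$ shifts satisfies $\E\,\Err_f(\pi,S)\ge c\min\{1,\sqrt{f/K}+f^2/D\}$.
\item If $S$ is a uniform $K$-subset independent of $\pi$, then for every $\lambda\ge1$,
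\[
\E\,\Err_f(\pi,S)\le\mathcal E_{MH}+C\Big(e^{\lambda/2}L^{5/2}\sqrt{\frac fD}+\frac L\lambda\cdot\frac{f^2}D\Big).
\]
If also $K\le\sqrt D$, then $\E\,\Err_f(\pi,S)\le(1+C/\sqrt L)\,\mathcal E_{MH}$.
\end{enumerate}
\end{theorem}

Thus, for $K\le\sqrt D$, one permutation with random shifts recovers the bound \eqref{eq:mh} for $K$ independent permutations, including its leading constant. This range contains the example $D=2^{30}$, $K=1024$ of \citet{lili}.

\section{Sanity Check: a Worked Example}\label{sec:example}

We report no simulations, but the reflection bias can be checked by hand. Let $K=D=13$. Suppose that the values $1,2,3,4$ of $\pi$ sit at positions $0,1,3,9$, and that the other values are placed uniformly. The mirror image of these four positions is $U=\{0,12,10,4\}$.

The ten sums $z+z'$ of two of these positions, with repetition allowed, are distinct modulo 13. Of the ten shifts $-(z+z')$, the locations $0,12,10,4$ win $1,2,3,4$, respectively. At the other three shifts none of the four small values is read, so the winner is uniform. For $A=\{10,4\}$ we get $J=1/2$ and
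\[
\E[\hat J]=\frac{7+3/2}{13}=\frac12+\frac2{13}=\frac12+\frac{|U|^2}{8K}.
\]

\section{Conclusion}

C-MinHash improves on the variance of MinHash for each fixed pair, and it matches MinHash as an approximately min-wise independent family. To be accurate on all pairs with $f$ non-zero locations, however, it needs on the order of $f^2$ hashes, where MinHash needs nearly linearly many. The cause is that shifts commute, and neither the initial permutation nor a designed $\pi$ removes it. Random shifts move the barrier from $\sqrt K$ to $\sqrt D$, and no shifts move it further.

Our lower bounds concern the collision estimator $\hat J$, and they do not rule out other ways of decoding the hashes. The correct power of $\log D$ in the first term of Theorem~\ref{thm:main} remains open, as does the limiting value of the error beyond the barrier.

\appendix
\section{Proofs of Technical Results}

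\paragraph{Notations.} Positions and shifts are taken modulo $D$. The points $z_1,z_2,\dots$ are the independent uniform points that generate $\pi$, as in Section~\ref{sec:main}.

\subsection{Proof of Lemma~\ref{lem:wins}}

Let $S_j=\{k\in S:k+z_l\notin U\text{ for all }l<j\}$ be the set of shifts undecided before step $j$. For $x\in U$, let $I_j(x)=\one\{x-z_j\in S_j\}$, which indicates that $x$ wins a shift at step $j$. Let $\bar I_j\in[0,1]$ be the average of $I_j(x)$ over $x\in U$. Almost surely,
\[
\sum_jI_j(u)=N_u,\qquad\sum_j\bar I_j=\mu.
\]
Given $z_1,\dots,z_{j-1}$, every $I_j(x)$ has the same mean $|S_j|/D$. Hence $I_j(u)-\bar I_j$ has conditional mean zero.

Let $|t|<1$. By the AM--GM inequality and the bound $(1\pm t)^x\le1\pm tx$ for $x\in[0,1]$,
\[
(1+t)^{I_j(u)/2}(1-t)^{\bar I_j/2}\le\frac{(1+t)^{I_j(u)}+(1-t)^{\bar I_j}}2\le1+\frac t2\big(I_j(u)-\bar I_j\big).
\]
The partial products of the left side therefore form a non-negative supermartingale. Fatou's lemma gives
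\begin{equation}\label{eq:mgf}
\E(1+t)^{N_u/2}\le(1-t)^{-\mu/2}.
\end{equation}

Take $t=\min\{\varepsilon,1\}/3$. Then $\log(1+t)\ge5t/6$ and $\log(1-t^2)\ge-9t^2/8\ge-3\varepsilon t/8$. By Markov's inequality,
\[
P[N_u\ge(1+\varepsilon)\mu]\le\exp\Big(-\frac\mu2\big[\varepsilon\log(1+t)+\log(1-t^2)\big]\Big)\le\exp\Big(-\frac{11}{144}\min\{\varepsilon,\varepsilon^2\}\mu\Big).
\]
For the lower tail, use \eqref{eq:mgf} with $-t$. This replaces $\log(1+t)$ in the bracket by the larger number $-\log(1-t)$. Finally, $11/144>1/14$.\qed

\subsection{Proof of Theorem~\ref{thm:minwise}}

There are at most $f(eD/f)^f$ choices of $(U,u)$ with $u\in U$ and $|U|\le f$. By Lemma~\ref{lem:wins}, each fails with probability at most $2\exp(-\varepsilon^2K/(14f))$. The assumption on $K$ makes the union bound at most $\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:reflect}}

Let $\ell=\lceil K/2\rceil$ and $W=\{0,\dots,\ell-1\}$. For $z,z'\in W$ we have $0\le z+z'\le K-1$. So the location $K-z$ reads $z'$ at a shift $k\in[K]$ exactly when $k=K-z-z'$ as integers.

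Call $k\in[K]$ \emph{active} if $U-k$ meets $Z$. There are at most $m(m+1)/2$ active shifts. Call $k$ \emph{clean} if $k=K-z-z'$ for distinct $z,z'\in Z$, and all positions of $U-k$ other than $z,z'$ have values larger than $\max\pi(Z)$. Let $G$ be the number of clean shifts.

\medskip
\noindent\textbf{Step 1. The bias in terms of $G$.}
Condition on the set $Z$ and on the values of $\pi$ outside $Z$. This fixes $U$, the active shifts and the clean shifts. The values $\pi(Z)$ are still assigned to $Z$ uniformly.

At an inactive shift the winner is fixed, and it belongs to $A$ with probability $1/2$. At a clean shift, the winner is $K-z$, where $z$ is the one of $z,z'$ with the larger value. It belongs to $A$ unless both $z$ and $z'$ lie in the lower half of $Z$, which has probability at most $1/4$. At the remaining shifts we bound the collision probability below by zero. Therefore
\begin{equation}\label{eq:bias}
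K\Big(\E[\hat J]-\frac12\Big)\ge\frac{\E G}4-\frac12\Big(\frac{m(m+1)}2-\E G\Big)=\frac34\,\E G-\frac{m(m+1)}4.
\end{equation}

\noindent\textbf{Step 2. Most sums give clean shifts.}
List $Z$ as $x_1,\dots,x_m$ in increasing order of $\pi$. This is a uniform sequence of distinct elements of $W$. Fix $i<j$ and let $k=K-x_i-x_j$. This shift can fail to be clean in two ways.
\begin{itemize}
\item A third position of $Z$ is read. Then $x_i+x_j=x_{i'}+x_{j'}$ for some $i'\le j'$ outside $\{i,j\}$. Given the other entries, $x_i$ is uniform on $\ell-m+1\ge\ell/2$ values. So this has probability at most $(m^2/2)(2/\ell)=m^2/\ell$.
\item Some $x\in(U-k)\setminus W$ has $\pi(x)<\pi(x_m)$. The relative order of $\pi$ on $W$ determines $U-k$. Given that order, each fixed $x\notin W$ has this property with probability $m/(\ell+1)$. So this also has probability at most $m^2/\ell$.
\end{itemize}
The total is at most $4m^2/K\le1/10$. A clean shift comes from exactly one choice of $i<j$, so $\E G\ge\frac9{20}m(m-1)$. The right side of \eqref{eq:bias} is then at least $m(7m-47)/80$, which is at least $m^2/20$ for $m\ge16$.\qed

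\subsection{Proof of Lemma~\ref{lem:inc}}

\noindent\textbf{Step 1. Telescoping.}
Fix a couple, and put $h_A=\one_A-\one_{A'}$ and $h_U=\one_U-\one_{U'}$. For $\omega\in\mathbb R^n$ and $1\le i\le n$, define
\begin{align*}
P_i^\omega(k)&=\prod_{l<i}\big(1-\omega_l\one_U(k+z_l)\big),\\
Q_i^\omega(k)&=\sum_{i<j\le n}\omega_j\one_{A'}(k+z_j)\prod_{i<l<j}\big(1-\omega_l\one_{U'}(k+z_l)\big),\\
Y_i^\omega&=\frac1K\sum_{k\in S}P_i^\omega(k)\big[h_A(k+z_i)-h_U(k+z_i)\,Q_i^\omega(k)\big].
\end{align*}
Consider the hybrid of \eqref{eq:X} in which $z_1,\dots,z_i$ are tested against $(A,U)$, and the later points against $(A',U')$. The $i$-th hybrid minus the $(i-1)$-th equals $Y_i^\omega$ at $\omega=(1,\dots,1)$. Hence $X_n(p)-X_n(p')=\sum_iY_i^{(1,\dots,1)}$.

\medskip
\noindent\textbf{Step 2. Exact decoupling.}
Let $\omega_1,\dots,\omega_n$ be independent of each other and of the $z$'s, with
\[
P[\omega_l=0]=1/3,\qquad P[\omega_l=3/2]=2/3.
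\]
Then $\E\omega_l=1$. The quantity $Y_i^\omega$ is affine in each $\omega_l$ and does not involve $\omega_i$. It follows that, for every value of the $z$'s,
\begin{equation}\label{eq:dec}
X_n(p)-X_n(p')=3\,\E_\omega\sum_{i:\,\omega_i=0}Y_i^\omega.
\end{equation}
Each factor in the products above is now $1$ or $-1/2$, so $|P_i^\omega|\le1$. Since $A'\subseteq U'$, only indices $j$ with $\omega_j\one_{U'}(k+z_j)\ne0$ contribute to $Q_i^\omega(k)$. The $r$-th such index after $i$ contributes at most $\frac32\,2^{-(r-1)}$ in absolute value. Thus $|Q_i^\omega|\le3$.

\medskip
\noindent\textbf{Step 3. Conditional independence.}
Condition on $\omega$ and on the points $z_l$ with $\omega_l\ne0$. This fixes all the functions $P_i^\omega$ and $Q_i^\omega$. Each $Y_i^\omega$ with $\omega_i=0$ is then a function of $z_i$ alone, so these variables are independent. They have mean zero, because $h_A$ and $h_U$ sum to zero. They also satisfy $|Y_i^\omega|\le\beta:=4b/K$.

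For a function $g$ supported on $S$, Parseval's identity gives
\[
\frac1D\sum_{z\in\Z_D}\Big|\sum_kg(k)h(k+z)\Big|^2\le\frac{\|h\|_*^2\,\|g\|_2^2}D\le\frac KD\,\|h\|_*^2\,\|g\|_\infty^2.
\]
Applying this to the two parts of $Y_i^\omega$ shows that its conditional standard deviation is at most $4\rho/\sqrt{KD}$. The conditional variances therefore sum to at most $V:=16n\rho^2/(KD)$.

\medskip
\noindent\textbf{Step 4. The maximum.}
Write $T=\sum_{i:\omega_i=0}Y_i^\omega$, and keep the conditioning. Since $e^y\le1+y+y^2e^{|y|}/2$, we have $\E e^{\pm\theta T}\le\exp(\theta^2e^\lambda V/2)$ for $0<\theta\le\lambda/\beta$. Summing over the couples and both signs, and using Jensen's inequality, we obtain
\[
\E\max|T|\le\frac H\theta+\frac{\theta e^\lambda V}2.
\]
The choice $\theta=\min\{\lambda/\beta,\sqrt{2H/(e^\lambda V)}\}$ bounds this by $\sqrt{2e^\lambda VH}+\beta H/\lambda$. By \eqref{eq:dec}, the expectation in the lemma is at most three times this bound, and $12\sqrt2<17$.\qed

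\subsection{Proof of Theorem~\ref{thm:main}: the Upper Bound}

Let $m$ be a power of two with $2\le m<2f$, so that $m\le K$. Let $\mathcal P$ be the set of pairs with $m/2<|U|\le m$. Then $|\mathcal P|\le(D+1)^{2m}\le e^{2mL}$. We will show that
\begin{equation}\label{eq:goal}
\E\max_{p\in\mathcal P}|\hat J(p)-J(p)|\le C\Big(e^{\lambda/2}L^{5/2}\sqrt{\frac mK}+\frac{m^2\log K}{\lambda K}\Big).
\end{equation}
Pairs with $|U|=1$ have no error, so summing \eqref{eq:goal} over $m$ proves the upper bound.

Put $n=\lceil12LD/m\rceil\le13LD/m$ and $X=X_n$. Replacing $A$ by $U\setminus A$ changes the sign of $\hat J-J$. Together with \eqref{eq:X}, this gives
\begin{equation}\label{eq:oneside}
\max_{\mathcal P}|\hat J-J|=\max_{\mathcal P}(J-\hat J)\le\max_{\mathcal P}(J-X).
\end{equation}

\noindent\textbf{Step 1. Nets by the empirical method.}
Let $B\subseteq\Z_D$ with $|B|\le m$. Consider the random function that equals $m\one_{\{x\}}$ with probability $1/m$ for each $x\in B$, and is zero otherwise. Its mean is $\one_B$. Let $F$ be the average of $r$ independent copies.

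By Hoeffding's inequality, the real or imaginary part of a given Fourier coefficient of $F-\one_B$ exceeds $m\sqrt{2L/r}$ in absolute value with probability at most $2/(5D)$. There are $2D$ such events, so some outcome satisfies $\|F-\one_B\|_*\le2m\sqrt{L/r}$. Fix one such approximant for each $B$. At most $(D+1)^r$ different approximants can occur.

Group the pairs in $\mathcal P$ according to $|A|$, $|U|$ and the approximants of $A$ and $U$. Choose one representative in each group, and write $p_r$ for the representative of $p$. Then $p_r$ has the same two cardinalities as $p$, and
\begin{equation}\label{eq:net}
d(p,p_r)\le4m\sqrt{L/r},\qquad\log|\{p_r:p\in\mathcal P\}|\le(2r+2)L\le4rL.
\end{equation}
We use $r=1,2,4,\dots,q$, where $q$ is the largest power of two not exceeding $\max\{1,m/L\}$. Note that $q\ge m/(2L)$ and $qL\le m+L$.

\medskip
\noindent\textbf{Step 2. A finer net adapted to consecutive shifts.}
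Cut $\Z_D$ into consecutive blocks of length $K$, one of which may be shorter. A translate of $[K]$ meets at most three blocks. Call a block \emph{heavy} for $p$ if it contains more than $m/L$ points of $U$. The number of heavy blocks is at most $L$, and it is also at most $m\le K$.

Group the pairs according to $p_q$, the set of heavy blocks, and the restrictions of $A$ and $U$ to those blocks. Write $p^\circ$ for a representative of the group of $p$. There are at most $e^{L^2}$ choices of heavy blocks. These cover at most $K^2$ positions, so there are at most $(K^2+1)^{2m}$ choices of the restrictions. With \eqref{eq:net}, we get
\[
\log|\{p^\circ:p\in\mathcal P\}|\le C(m\log K+L^2).
\]
Since $(p^\circ)_q=p_q$, both $d(p,p^\circ)$ and $d(p^\circ,p_q)$ are at most $CL\sqrt m$. The pairs $p$ and $p^\circ$ agree on the heavy blocks, so they differ in at most $6m/L$ positions of any translate of $[K]$.

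\medskip
\noindent\textbf{Step 3. Chaining.}
We pass from $p$ to $p_1$ through $p^\circ,p_q,p_{q/2},\dots,p_1$. The two cardinalities, and hence $J$, are constant along this chain. Lemma~\ref{lem:inc} applies to each type of link, with the following upper bounds on its parameters.
\begin{center}
\begin{tabular}{lccc}
\toprule
Link & $\rho$ & $b$ & $H$\\
\midrule
$(p,p^\circ)$ & $CL\sqrt m$ & $6m/L$ & $3mL$\\
$(p^\circ,p_q)$ & $CL\sqrt m$ & $2m$ & $\min\{3mL,\ C(m\log K+L^2)\}$\\
$(p_r,p_{r/2})$, $2\le r\le q$ & $Cm\sqrt{L/r}$ & $2m$ & $7rL$\\
\bottomrule
\end{tabular}
\end{center}

By the choice of $n$, the first term in the lemma is at most $Ce^{\lambda/2}\rho\sqrt{LH/(mK)}$. For each of the first two rows this is at most $Ce^{\lambda/2}L^2\sqrt{m/K}$. In the third row it is at most $Ce^{\lambda/2}L^{3/2}\sqrt{m/K}$ for each $r$, and there are at most $2L$ values of $r$.

Since $\sum_rrL\le2(m+L)$, the second terms add up to at most $C(m^2\log K+mL^2)/(\lambda K)$. Also $mL^2/(\lambda K)\le L^2\sqrt{m/K}$. Hence $\E\max_p|X(p)-X(p_1)|$ is bounded by the right side of \eqref{eq:goal}.

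\medskip
\noindent\textbf{Step 4. The end of the chain.}
There are at most $e^{4L}$ pairs $p_1$. For each of them, Lemma~\ref{lem:wins} and a union bound over $u$ give
\[
P\big[|\hat J(p_1)-J(p_1)|\ge\varepsilon\big]\le2m\,e^{-\varepsilon^2K/(14m)},\qquad0<\varepsilon\le1.
\]
Errors never exceed 1, so $\E\max_p|\hat J(p_1)-J(p_1)|\le C\sqrt{mL/K}$.

Furthermore, $X(p_1)=\hat J(p_1)$ unless some shift is still undecided after $n$ points. The probability that this happens for any $p_1$ is at most $e^{4L}Ke^{-nm/(2D)}\le Ke^{-2L}\le1/D$. Therefore $\E\max_p|X(p_1)-J(p_1)|\le C\sqrt{mL/K}$. Combining this with Step 3 and \eqref{eq:oneside} proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:main}: the Lower Bound}

We first prove that, for \emph{every} fixed set $S$ of $K$ shifts and $2\le f\le K/2$,
\begin{equation}\label{eq:sqrt}
\E\,\Err_f(\pi,S)\ge c\sqrt{f/K}.
\end{equation}
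The calculation for two shifts is of the kind used by \citet{lili} and \citet{kang}. Let $U=\{1,\dots,f\}$ and $\mu=K/f$. Let $J_\Delta$ be the Jaccard similarity of $U$ and $U+\Delta$. Since $2f\le D$, we have $J_{\pm j}=(f-j)/(f+j)$ for $1\le j<f$, and $J_\Delta=0$ for all other $\Delta\ne0$.

For $k\ne l$, consider the position with the smallest value in $(U-k)\cup(U-l)$. With probability $J_{k-l}$ it lies in both sets, and then the two winners differ. Otherwise it determines one winner, and the other winner is conditionally uniform on $U$. So the winners coincide with probability $(1-J_{k-l})/f$. Summing over $k,l\in S$, and using $f-1=2\sum_{j=1}^{f-1}(f-j)/f$, we find
\[
\E\sum_{u\in U}(N_u-\mu)^2\ge\mu\Big(f-1-\sum_{\Delta\ne0}J_\Delta\Big)=2\mu\sum_{j=1}^{f-1}\frac{j(f-j)}{f(f+j)}\ge\mu\,\frac{f^3-f}{6f^2}\ge\frac K8.
\]
Let $Y=|N_u-\mu|$ for a uniform $u\in U$. Then $\E Y^2\ge\mu/8$. Since $\mu\ge1$, integrating the tail in Lemma~\ref{lem:wins} gives $\E Y^4\le C\mu^2$. By H\"older's inequality,
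\[
\E Y\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c\sqrt\mu.
\]
Now \eqref{eq:tv} yields \eqref{eq:sqrt}.

It remains to show that $\E\,\Err_f(\pi,[K])\ge c\min\{1,f^2/K\}$. If $f<16$ or $K<40\cdot16^2$, this follows from \eqref{eq:sqrt}. Otherwise, apply Proposition~\ref{prop:reflect} with the largest even $m\le\min\{f,\sqrt{K/40}\}$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Both lower bounds are immediate from Theorem~\ref{thm:main}. For the first upper bound, take $\lambda=\max\{1,\gamma\log K\}$ and note that $K^{\gamma/2}L^{5/2}\sqrt{f/K}\le f^2/K$ by assumption.

For the second, take $\lambda=\max\{1,(\log K)/50\}$. If $f\le\sqrt K$ and $L\le K^{1/11}$, the first term of the upper bound is $O(K^{1/100+5/22-1/4})=o(1)$. The second term is $O(f^2/K)$.\qed

\subsection{Proof of Theorem~\ref{thm:every}}

\noindent\textbf{Step 1. The pair.}
Let $W_0=\{0,\dots,K-1\}$ and $W_1=\{K,\dots,2K-1\}$, viewed as subsets of $\Z_D$ that may overlap, and let $W=W_0\cup W_1$. Let $x_1,\dots,x_t$ be the $t$ positions of $W$ with the smallest values, in increasing order, and let $Z$ be the set of them.

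Choose $e\in\{0,1\}$ so that $W_e$ contains at least half of $x_1,\dots,x_s$. Choose $y$ so that $y-W_e=W_1$, and put
\[
A=\{y-x_i:\ i\le s,\ x_i\in W_e\}.
\]
Then $|A|\ge s/2$ and $A\subseteq W_1$. In particular, at every shift $k\in[K]$ the locations of $A$ read positions in $W$.

Let $R$ consist of $t$ independent uniform points of $W+[K]$, a set with at most $3K$ elements. Call $k\in[K]$ \emph{covered} if $R$ meets $Z+k$. Each $k$ is uncovered with probability at most $(1-t/(3K))^t\le e^{-t^2/(3K)}$. Fix an $R$ for which the fraction of uncovered shifts is at most $e^{-t^2/(3K)}$, and put
\[
U=(y-Z)\cup R.
\]
Then $A\subseteq U$, $|U|\le2t$ and $J\ge s/(4t)$.

\medskip
\noindent\textbf{Step 2. The locations of $A$ rarely win.}
Suppose that $y-x_i\in A$ wins a covered shift $k$. Some location of $R$ reads a position of $Z$, so the winner reads a value at most $\pi(x_t)$. The position it reads lies in $W$, and hence equals some $x_j$. Thus $k=y-x_i-x_j$.

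At this same shift, the location $y-x_j\in U$ reads $x_i$. As $y-x_i$ is the winner, we must have $j\le i\le s$. So each location of $A$ wins at most $s$ covered shifts. Since $|A|=J|U|\le2tJ$,
\[
\hat J\le\frac{s|A|}K+e^{-t^2/(3K)}\le\frac{2st}K\,J+e^{-t^2/(3K)}.
\]

For the last claim, take $t=\lfloor6\sqrt K\rfloor$ and $s=\lfloor\sqrt K/24\rfloor$. Then $2st/K\le1/2$, so $J-\hat J\ge s/(8t)-e^{-t^2/(3K)}$. As $K\to\infty$, this lower bound tends to $1/1152-e^{-12}>1/1200$.\qed

\subsection{Proof of Theorem~\ref{thm:shifts}}

Write $\hat J_S$ for the estimator with shift set $S$. The pair $(A+x,U+x)$ collides at shift $k$ exactly when $(A,U)$ collides at shift $k-x$. Therefore
\[
\frac1D\sum_{x\in\Z_D}\hat J_S(A+x,U+x)=\hat J_{\Z_D}(A,U).
\]
Translation preserves $J$ and $|U|$, so $\Err_f(\pi,S)\ge\Err_f(\pi,\Z_D)$. The set $\Z_D=[D]$ consists of $D$ consecutive shifts, so Theorem~\ref{thm:every} gives the bound $1/1200$. Part 1 follows from \eqref{eq:sqrt} together with the lower bound of Theorem~\ref{thm:main} for $D$ shifts.

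For Part 2, condition on $\pi$. For each pair $p$, the value $\hat J_S(p)$ is the mean of a sample drawn without replacement from $D$ numbers in $\{0,1\}$ whose mean is $\hat J_{\Z_D}(p)$. By \citet[Section 6]{hoeffding}, the difference of these two means has moment generating function at most $e^{\theta^2/(8K)}$. There are at most $(2eD/f)^f$ pairs, so
\[
\E\max_p|\hat J_S(p)-\hat J_{\Z_D}(p)|\le\mathcal E_{MH}.
\]
Adding the upper bound of Theorem~\ref{thm:main} for $D$ shifts gives the displayed inequality.

Finally, let $K\le\sqrt D$ and take $\lambda=\max\{1,L/4\}$. Then
\[
e^{\lambda/2}L^{5/2}\sqrt{f/D}\le CD^{1/4}\sqrt{f/D}\le C\sqrt{f/K}.
\]
Also $f^2/D\le\sqrt{f/K}$, because $f^3K\le D^2$. Since $f\le\sqrt D$, we have $\sqrt{f/K}\le C\mathcal E_{MH}/\sqrt L$, and the last claim follows.\qed

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2007)]{ain}
N.~Alon, T.~Itoh, and T.~Nagatani. On $(\varepsilon,k)$-min-wise independent permutations. \emph{Random Structures \& Algorithms}, 31(3), 2007.

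\bibitem[Bourgain and Tzafriri(1987)]{bt}
J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel Journal of Mathematics}, 57, 1987.

\bibitem[Broder(1997)]{broder97}
A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Broder et~al.(2000)]{bcfm}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences}, 60(3), 2000.

\bibitem[Gavinsky et~al.(2015)]{gavinsky}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47(1), 2015.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

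\bibitem[Kang et~al.(2026)]{kang}
K.~Kang, A.~Hood, and B.~H.~W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

\bibitem[Krahmer et~al.(2014)]{kmr}
F.~Krahmer, S.~Mendelson, and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Communications on Pure and Applied Mathematics}, 67(11), 2014.

\bibitem[Li and Li(2021a)]{lili}
X.~Li and P.~Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021.

\bibitem[Li and Li(2021b)]{lili2}
X.~Li and P.~Li. C-MinHash: Practically reducing two permutations to just one. arXiv:2109.04595, 2021.

\bibitem[Rudelson and Vershynin(2008)]{rv}
M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61(8), 2008.

\bibitem[Yu et~al.(2017)]{yu}
F.~X. Yu, A.~Bhaskara, S.~Kumar, Y.~Gong, and S.-F. Chang. On binary embedding using circulant matrices. \emph{Journal of Machine Learning Research}, 18, 2017.

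\end{thebibliography}

\end{document}
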